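# Consistency and Uniqueness of Penalized Least Squares with Two Smoothing Parameters in a Periodic Nonlinear Convolution Model

Claude

*Autonomous unpublished manuscript*

## 1 The Model

Consider the nonlinear nonparametric regression model

$$y_i=\eta(g_1,g_2;x_i)+\epsilon_i,\qquad i=1,\dots,n,\tag{1}$$

where the pair of functions $g=(g_1,g_2)$ is estimated by minimizing the penalized least squares (PLS) criterion

$$l_{n\lambda}(g)=\frac1n\sum_{i=1}^n\{y_i-\eta(g;x_i)\}^2+\lambda_1J_1(g_1)+\lambda_2J_2(g_2).\tag{2}$$

Ke and Wang (2004), building on Cox and O'Sullivan (1990) and O'Sullivan (1990), study the score equations of (2) and of its noise-free limit $l_\lambda$ as $\lambda_1,\lambda_2\to0$. Their theorems assume that certain linearization errors vanish, and they state no relation between the two parameters. We ask whether one is needed: *can the two smoothing parameters be sent to zero independently?*

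We answer this question for

$$\eta(g;x)=[K\Phi_z(g_1,g_2)](t),\qquad x=(t,z)\in\mathbb T\times\{1,2\}.\tag{3}$$

Here $\mathbb T$ is the circle, $K$ is a convolution that smooths by $k>1/2$ derivatives, and $\Phi=(\Phi_1,\Phi_2)$ is a smooth change of coordinates. For example, $g_1$ and $g_2$ may be a speed and a direction, observed through the two blurred components of velocity. The design is uniform, $g$ takes values in a fixed rectangle, and $J_j$ penalizes the derivative of order $m_j$. The model is identifiable.

Label the functions so that $\lambda_2\le\lambda_1$, and put

$$\rho_\lambda=\lambda_1\big/\lambda_2^{\,k/(m_2+k)}.\tag{4}$$

The following results hold for $l_\lambda$. Those on convergence also hold for $l_{n\lambda}$ under the usual variance condition, given in A.3.

* If the curves $b\mapsto\Phi(a,b)$ are not all straight, PLS is $L^2$-consistent for every true $g$ **if and only if** $\rho_\lambda\to0$. If they are all straight, the estimate of $g_1$ is consistent without this condition (Theorem 2).
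* For a smooth truth there is an explicit critical value of $\rho_\lambda$. Below it, $l_\lambda$ has a unique minimizer in a fixed small neighbourhood of the truth, and this minimizer is consistent. Above it, the estimates of both functions are inconsistent, whether one minimizes globally or over any fixed uniform neighbourhood (Theorem 1).
* In a speed and direction model with $k=m_1=m_2=1$, the estimated speed flattens to a constant for every truth when $\rho_\lambda\to\infty$. This can happen even when each $\lambda_j$ has the order that the linear one-function theory recommends (Theorem 3 and its corollary).

The cause is that rapid oscillation of $g_2$ along a curved line shifts the local average of $\Phi(g)$. A wrong but smoother $g_1$ can then fit the data.

With one smoothing parameter, comparison with the truth bounds the penalty, and convergence follows by compactness (Engl, Kunisch and Neubauer, 1989). This argument extends to parameters with bounded ratios, as in Ito, Jin and Takeuchi (2011, Theorem 3.1). The closest result is Grasmair (2011, Theorem 3.3). It allows unrelated rates, but each penalty must be coercive by itself in a topology for which the misfit is lower semicontinuous. Here $J_1$ gives no control of $g_2$, and Theorem 2 shows that the conclusion can fail. We know of no earlier necessary and sufficient condition on the relative rates in a nonlinear problem.

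Two ideas come from other subjects. The use of oscillations to reach a convex hull belongs to relaxed control and convex integration (Young, 1969; Gromov, 1986). The energy balance that selects their frequency is that of a compressed beam on an elastic foundation (Hetényi, 1946; Cerda and Mahadevan, 2003).

## 2 Assumptions

Integrals over $\mathbb T=\mathbb R/2\pi\mathbb Z$ use the uniform probability measure. The norms of $L^2$, $L^\infty$ and the Sobolev space $H^r$ are $\|\cdot\|$, $\|\cdot\|_\infty$ and $\|\cdot\|_r$. The Fourier coefficients of $u$ are $u[\nu]$.

**Assumption A.1 (Observations)**

(i) The $x_i$ are iid from the uniform distribution $F$ on $\mathbb T\times\{1,2\}$. The $\epsilon_i$ are iid centred normal variables, independent of the $x_i$.

(ii) $K$ is a real convolution operator, $(Ku)[\nu]=K_\nu u[\nu]$. The numbers $\kappa_\nu=|K_\nu|^2/2$ are positive, and $|\nu|^{2k}\kappa_\nu\to\kappa\in(0,\infty)$ as $|\nu|\to\infty$, where $k>1/2$.

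**Assumption A.2 (Functions and penalties)**

(i) $B=B_1\times B_2$ is a compact rectangle. The map $\Phi$ is $C^\infty$ near $B$, and on $B$ it is one-to-one with nonsingular Jacobian $D\Phi$.

(ii) $J_j(u)=\int(u^{(m_j)})^2$ for integers $m_j\ge1$. The parameter set $\mathcal G$ consists of all $g\in H^{m_1}\times H^{m_2}$ with values in $B$.

(iii) The truth $g_0=(g_{10},g_{20})\in\mathcal G$ takes values in the interior of $B$.

**Assumption A.3 (Smoothing parameters)** The parameters are nonrandom, and $0<\lambda_2\le\lambda_1\to0$ as $n\to\infty$. Put $h_j=\lambda_j^{1/(2m_j+2k)}$ and $h=\min(h_1,h_2)$. Statements about $l_{n\lambda}$ also assume that $nh^{2k+1}\to\infty$.

The last condition is the one that makes the variance vanish in the linear one-function problem. Assumptions A.1–A.3 are in force throughout. We extend $\Phi$ to a smooth function of compact support on $\mathbb R^2$ and suppress the index $n$. Positive constants $c,C$ do not depend on $n$ or $g$. Note that

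$$\rho_\lambda=\lambda_1h_2^{-2k},\qquad \lambda_1h^{-2k}=\max(\rho_\lambda,h_1^{2m_1}),\qquad h^{2m_j}\le h^{-2k}\lambda_j.\tag{5}$$

Let $f_0=\Phi(g_0)$ and $\|w\|_K^2=\sum_\nu\kappa_\nu|w[\nu]|^2$, so that $\|w\|_K\asymp\|w\|_{-k}$. The limiting criterion is

$$l_\lambda(g)=\|\Phi(g)-f_0\|_K^2+\lambda_1J_1(g_1)+\lambda_2J_2(g_2).$$

For $0<\delta\le\infty$ let $\mathcal G_\delta=\{g\in\mathcal G:\|g-g_0\|_\infty\le\delta\}$, so that $\mathcal G_\infty=\mathcal G$. Both criteria attain their minima on $\mathcal G_\delta$. Indeed, a minimizing sequence has a subsequence that converges uniformly and weakly in $H^{m_1}\times H^{m_2}$, and $K$ maps $L^2$ continuously into $C(\mathbb T)$.

An *estimate* $\hat g$ on $\mathcal G_\delta$ is any minimizer of $l_\lambda$, or any measurable minimizer of $l_{n\lambda}$, over that set. In the second case limits are in probability, and "eventually" means with probability tending to one.

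The curvature that matters is measured by

$$\Gamma(p)=\text{the first component of }D\Phi(p)^{-1}\partial_{22}\Phi(p),\qquad p\in B.$$

It vanishes exactly when $\partial_{22}\Phi$ is parallel to $\partial_2\Phi$. Thus $\Gamma\equiv0$ if and only if every curve $b\mapsto\Phi(a,b)$ traces a straight segment. With $\tau=\partial_2\Phi(g_0)$, let

$$W(t)=\min_{\xi>0}\left\{\kappa|\tau(t)|^2\xi^{-2k}+\xi^{2m_2}\right\}=\frac{m_2+k}{k}\left(\frac{k\kappa|\tau(t)|^2}{m_2}\right)^{m_2/(m_2+k)}.$$

When $g_0$ is $C^\infty$, define

$$S_j=(-1)^{m_j}g_{j0}^{(2m_j)},\qquad \Lambda=\max_t\frac{\{S_1(t)\,\Gamma(g_0(t))\}_+}{W(t)}.\tag{6}$$

The critical value of $\rho_\lambda$ will be $1/\Lambda$.

## 3 Approximations

We first reduce the sample problem to a deterministic one.

**Lemma 1** *In probability,*

$$\sup_{g\in\mathcal G}\frac{|l_{n\lambda}(g)-n^{-1}\sum_i\epsilon_i^2-l_\lambda(g)|}{l_\lambda(g)+h^{2k}}\to0.$$

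[Proof] Let $w=\Phi(g)-f_0$ and $u(t,z)=Kw_z(t)$. For $p=(\nu,z)$, the functions $e_p(t,z')=\sqrt2e^{i\nu t}1\{z'=z\}$ form an orthonormal basis of $L^2(F)$. Let $u_p$ be the coefficients of $u$, and put $d_p=1+|h\nu|^{2k}$. Then $\sum_p d_p^{-1}\le C/h$. Since $w$ is bounded,

$$M^2:=\sum_pd_p|u_p|^2\le\|w\|_K^2+Ch^{2k}\|w\|^2\le C\{l_\lambda(g)+h^{2k}\}.$$

Let $F_n$ be the empirical distribution of the $x_i$. The numerator in the lemma is $|(F_n-F)u^2-2n^{-1}\sum_i\epsilon_iu(x_i)|$. By the Cauchy–Schwarz inequality it is at most $M^2X+2MY$, where

$$X^2=\sum_{p,q}\frac{|(F_n-F)(e_p\bar e_q)|^2}{d_pd_q},\qquad Y^2=\sum_p\frac{|n^{-1}\sum_i\epsilon_ie_p(x_i)|^2}{d_p}.$$

Neither variable depends on $g$. Finally, $\mathbb EX^2\le C/(nh^2)\to0$ and $\mathbb EY^2\le C/(nh)=o(h^{2k})$. ∎

Call a deterministic sequence $g\in\mathcal G_\delta$ *nearly minimizing* if

$$l_\lambda(g)\le\min_{\mathcal G_\delta}l_\lambda+o(\lambda_1+h^{2k}).\tag{7}$$

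Since $\min l_\lambda\le l_\lambda(g_0)\le C\lambda_1$, Lemma 1 gives (7), with $o_p$ in place of $o$, for minimizers of $l_{n\lambda}$. Every subsequence then has a further subsequence along which (7) holds almost surely. It therefore suffices to prove convergence statements for nearly minimizing sequences, with constants that do not depend on the sequence.

For $v\in H^{m_1}\times H^{m_2}$ and $w\in L^2(\mathbb T;\mathbb R^2)$, write

$$N(v,w)=\|w\|_K^2+\lambda_1J_1(v_1)+\lambda_2J_2(v_2).$$

We use Moser's inequality (Taylor, 2011, Chapter 13, Proposition 3.9). For smooth $G$ and an integer $m\ge1$, it states that $\|G(u)\|_m\le C(1+\|u\|_m)$, where $C$ depends only on $G$, $m$ and a bound for $\|u\|_\infty$.

**Lemma 2** *Let $g\in\mathcal G$, $v=g-g_0$ and $w=\Phi(g)-f_0$. If $h\le1$, then*

$$\|v\|^2\le C\{h^{-2k}N(v,w)+h^2\}.$$

[Proof] By A.2(i), $|v|\le C|w|$. The frequencies $|\nu|\le1/h$ contribute at most $Ch^{-2k}\|w\|_K^2$ to $\|w\|^2$. Let $\Pi$ project onto the remaining frequencies.

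Put $m=\max(m_1,m_2)$, and let $\tilde g$ be the de la Vallée Poussin mean of $g$ of order $\lceil1/h\rceil$. Then $\|\tilde g\|_\infty\le C$, and Parseval's identity gives

$$\|g_j-\tilde g_j\|^2+h^{2m}\|\tilde g_j^{(m)}\|^2\le Ch^{2m_j}J_j(g_j).$$

By Moser's inequality,

$$\|\Pi\Phi(g)\|^2\le2\|\Phi(g)-\Phi(\tilde g)\|^2+2h^{2m}\|\Phi(\tilde g)\|_m^2\le Ch^{2m}+C\sum_jh^{2m_j}J_j(g_j).$$

The same bound holds for $g_0$. Now use $J_j(g_j)\le2J_j(v_j)+C$ and (5). ∎

For $\alpha\in B_1$, let $\mathcal C(\alpha)$ be the convex hull of the curve $\Phi(\{\alpha\}\times B_2)$. Define

$$\mathcal R=\{a\in H^{m_1}:a(t)\in B_1\text{ and }f_0(t)\in\mathcal C(a(t))\text{ for all }t\}.$$

**Lemma 3** *Suppose that $\liminf\rho_\lambda>0$ and that $g$ is nearly minimizing. Then the remainder in (7) is $o(\lambda_1)$, and $\Phi(g)\to f_0$ weakly in $L^2$. The sequence $g_1$ is relatively compact in $C(\mathbb T)$, and its limit points lie in $\mathcal R$.*

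[Proof] By (5), $h^{2k}\le C\lambda_1$. This gives the first claim and $l_\lambda(g)\le C\lambda_1$. Hence $J_1(g_1)$ is bounded, which gives compactness. Also $\Phi(g)-f_0$ is bounded in $L^2$ and tends to zero in $H^{-k}$, so it tends to zero weakly.

Suppose that $g_1\to a$ uniformly along a subsequence. Then $a\in H^{m_1}$ and $\Phi(a,g_2)\to f_0$ weakly. The $L^2$ functions with values in $\mathcal C(a(t))$ for almost every $t$ form a closed convex set. This set is weakly closed, so it contains $f_0$. Continuity extends the inclusion to every $t$. ∎

The next lemma computes the cost of an oscillation. Let $s=\max(m_1,m_2,\lceil k\rceil)$.

**Lemma 4** *Let $a\in H^s$ take values in $B_1$. Let $b(t,\phi)=G(u(t),\phi)$ take values in $B_2$, where $u$ is a vector of $H^s$ functions and $G$ is smooth and $2\pi$-periodic in $\phi$. Write*

$$b(t,\phi)=\sum_qb_q(t)e^{iq\phi},\qquad\Phi(a(t),b(t,\phi))=\sum_qc_q(t)e^{iq\phi},$$

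*and assume that $c_0=f_0$. Fix $\xi>0$, and put $L=\lceil\xi/h_2\rceil$ and $g(t)=(a(t),b(t,Lt))$. Then $g\in\mathcal G$ and*

$$l_\lambda(g)=\lambda_1J_1(a)+h_2^{2k}\Big[\sum_{q\ne0}\big\{\kappa|q\xi|^{-2k}\|c_q\|^2+|q\xi|^{2m_2}\|b_q\|^2\big\}+o(1)\Big].\tag{8}$$

[Proof] By Moser's inequality, every $\phi$-derivative of $b$ and of $\Phi(a,b)$ is bounded in $H^s$. Hence $\|b_q\|_s$ and $\|c_q\|_s$ decay faster than any power of $|q|$. The inequality $1+|qL|\le(1+|\nu+qL|)(1+|\nu|)$ and Leibniz's rule give, uniformly in $L$,

$$L^k\|c_qe^{iqLt}\|_K\le C\|c_q\|_s\quad(q\ne0),\qquad L^{-m_2}\|(b_qe^{iqLt})^{(m_2)}\|\le C(1+|q|)^{m_2}\|b_q\|_s.$$

These bounds hold for arbitrary coefficients in $H^s$. To find the limits of

$$L^{2k}\Big\|\sum_{q\ne0}c_qe^{iqLt}\Big\|_K^2\quad\text{and}\quad L^{-2m_2}J_2\Big(\sum_qb_qe^{iqLt}\Big),$$

it is therefore enough to consider finite sums whose coefficients are trigonometric polynomials. For large $L$ their terms have disjoint spectra, located at $qL+O(1)$. The limits are thus $\kappa\sum_{q\ne0}|q|^{-2k}\|c_q\|^2$ and $\sum_q|q|^{2m_2}\|b_q\|^2$. Since $Lh_2\to\xi$, (8) follows. ∎

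The matching lower bound is a Gårding-type inequality, proved by the standard method of freezing coefficients.

**Lemma 5** *Let $u\in H^{m_2}$ and $w$ be sequences bounded in $L^2$, with $\|w-\tau u\|\to0$. Then*

$$h_2^{-2k}\{\|w\|_K^2+\lambda_2J_2(u)\}\ge\int Wu^2-o(1).$$

[Proof] Choose $M$ with $M\min(1,|\tau|^2)\ge W$ on $\mathbb T$. Put $\alpha(\xi)=\min(M,\kappa|\xi|^{-2k})$ and $\beta(\xi)=\min(M,|\xi|^{2m_2})$. These functions are bounded and Lipschitz, and

$$\alpha(\xi)|\tau(t)|^2+\beta(\xi)\ge W(t)\qquad\text{for all }\xi,t.\tag{9}$$

Let $T_\alpha,T_\beta$ have Fourier multipliers $\alpha(h_2\nu),\beta(h_2\nu)$. By A.1(ii), $h_2^{-2k}\kappa_\nu\ge(1-o(1))\alpha(h_2\nu)$ uniformly in $\nu$. The left side in the lemma is therefore at least

$$\langle T_\alpha(\tau u),\tau u\rangle+\langle T_\beta u,u\rangle-o(1).\tag{10}$$

The commutator of either operator with multiplication by $e^{iqt}$ has norm at most $C|q|h_2$. By uniform approximation, its commutator with any fixed continuous function tends to zero in norm.

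Given $\varepsilon>0$, choose finitely many continuous $\chi_i$ with $\sum\chi_i^2=1$, such that $\tau$ and $W$ vary by at most $\varepsilon$ on each support. Pick $t_i$ in the support of $\chi_i$. Commuting $\chi_i$ with the operators and replacing $\tau$ by $\tau(t_i)$ shows that (10) is at least

$$\sum_i\big\langle(|\tau(t_i)|^2T_\alpha+T_\beta)\chi_iu,\chi_iu\big\rangle-C\varepsilon-o(1).$$

By (9), the sum is at least $\sum_iW(t_i)\|\chi_iu\|^2\ge\int Wu^2-C\varepsilon$. Let $\varepsilon\to0$. ∎

For smooth $g_0$, define a vector function $P_0$ and a quadratic form $Q$ by

$$D\Phi(g_0)^\top P_0=(\lambda_1S_1,\lambda_2S_2)^\top,\qquad Q(v)=\int P_0\cdot D^2\Phi(g_0)[v,v].$$

The last lemma verifies a second-order condition of the kind that Ito and Jin (2011) assume in one-parameter problems.

**Lemma 6** *Let $g_0$ be $C^\infty$, and suppose that $\rho_\lambda\le\bar\rho<\infty$ with $\bar\rho\Lambda<1$. There is $\gamma>0$ such that, for all large $n$,*

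$$N(v,w)-Q(v)\ge\gamma\{N(v,w)+\lambda_1\|v\|^2\}\quad\text{whenever}\quad\|w-D\Phi(g_0)v\|\le\gamma\|v\|.$$

[Proof] Otherwise there are violations along a subsequence with $\gamma\to0$. By homogeneity we may take $\|v\|=1$. Since $|Q(v)|\le C\lambda_1$, we get $N\le C\lambda_1$ and $N\le Q(v)+o(\lambda_1)$.

The sequence $w$ is bounded in $L^2$ and $\|w\|_K\to0$, so $w\to0$ weakly. As $\|w-D\Phi(g_0)v\|\to0$, also $v\to0$ weakly. Since $J_1(v_1)$ is bounded, $\|v_1\|\to0$. Consequently $\|v_2\|\to1$ and $\|w-\tau v_2\|\to0$.

Because $\rho_\lambda$ is bounded and $\lambda_2h_2^{-2k}\to0$,

$$h_2^{-2k}Q(v)=\rho_\lambda\int S_1\Gamma(g_0)v_2^2+o(1).$$

Lemma 5 now gives $\int\{W-\rho_\lambda S_1\Gamma(g_0)\}v_2^2\le o(1)$. But the expression in braces is at least $(1-\bar\rho\Lambda)\min W>0$, a contradiction. ∎

## 4 Consistency and Uniqueness

We begin with the threshold for a given smooth truth.

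**Theorem 1** *Let $g_0$ be $C^\infty$, and define $\Lambda$ by (6).*

*(a) Suppose that $\rho_\lambda\le\bar\rho<\infty$ with $\bar\rho\Lambda<1$. There is $\delta>0$ such that estimates on $\mathcal G_\delta$ satisfy $\|\hat g-g_0\|\to0$. For large $n$, $l_\lambda$ has exactly one minimizer on $\mathcal G_\delta$. It solves the score equations and converges uniformly to $g_0$. One may take $\delta=\infty$ if also $\bar\rho\le\rho_0$, where $\rho_0>0$ depends only on the model and $g_0$.*

*(b) Suppose that $\Lambda>0$ and $\liminf\rho_\lambda>1/\Lambda$. For every $\delta\in(0,\infty]$ there is $c>0$ such that estimates on $\mathcal G_\delta$ eventually satisfy*

$$\|\hat g_1-g_{10}\|\ge c\quad\text{and}\quad\|\hat g_2-g_{20}\|\ge c.$$

[Proof] (a) For $g\in\mathcal G$, let $v=g-g_0$, $w=\Phi(g)-f_0$ and $N=N(v,w)$. Integration by parts and Taylor's formula give

$$\begin{aligned}l_\lambda(g)-l_\lambda(g_0)&=N+2\int P_0\cdot D\Phi(g_0)v\\&=N-Q(v)+2\int P_0\cdot w+O(\lambda_1\|v\|_\infty\|v\|^2).\end{aligned}\tag{11}$$

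Since $\|P_0\|_k\le C\lambda_1$, we have $|2\int P_0\cdot w|\le\varepsilon N+C_\varepsilon\lambda_1^2$ for any $\varepsilon>0$. Also $\|w-D\Phi(g_0)v\|\le C\|v\|_\infty\|v\|$. By Lemma 6 there is $\delta_0>0$ such that, for large $n$,

$$l_\lambda(g)-l_\lambda(g_0)\ge\tfrac\gamma2N-C\lambda_1^2\qquad\text{on }\mathcal G_{\delta_0}.\tag{12}$$

On all of $\mathcal G$, the term $Q(v)$ and the remainder in (11) are $O(\lambda_1\|v\|^2)$. Lemma 2 therefore gives

$$l_\lambda(g)-l_\lambda(g_0)\ge(\tfrac12-C_1\lambda_1h^{-2k})N-C\lambda_1(\lambda_1+h^2),$$

where $C_1$ depends only on the model and $g_0$. Put $\rho_0=1/(4C_1)$. Take $\delta=\delta_0$, or take $\delta=\infty$ if $\bar\rho\le\rho_0$. In either case, by (5), for large $n$ we have $\lambda_1\le Ch^{2k}$ and

$$l_\lambda(g)-l_\lambda(g_0)\ge cN-C\lambda_1(\lambda_1+h^2)\qquad\text{on }\mathcal G_\delta.\tag{13}$$

A nearly minimizing sequence thus has $N=o(h^{2k})$, and Lemma 2 gives consistency.

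Now let $g$ minimize $l_\lambda$ exactly. By (13), $N\le C\lambda_1(\lambda_1+h^2)$. The Cauchy–Schwarz inequality for Fourier series, together with (5), gives

$$\|v\|_\infty^2\le\frac Ch\Big\{\|v\|^2+\sum_jh^{2m_j}J_j(v_j)\Big\}\le\frac Ch\{\|v\|^2+h^{-2k}N\}.\tag{14}$$

By Lemma 2 this is at most $C(h^{2k-1}+h)$, which tends to zero. So for large $n$ no constraint is active and $g\in\mathcal G_{\delta_0}$. Then (12) improves the bound to $N\le C\lambda_1^2$.

Define $P$ by $P[\nu]=\kappa_\nu w[\nu]$. The score equations at $g$ are

$$\int P\cdot D\Phi(g)\zeta+\sum_j\lambda_j\int g_j^{(m_j)}\zeta_j^{(m_j)}=0,\qquad\zeta\in H^{m_1}\times H^{m_2}.\tag{15}$$

Since $\|P\|_k\le C\|w\|_K\le C\lambda_1$, the sequence $R=(P+P_0)/\lambda_1$ is bounded in $H^k$. For smooth $\zeta$, move the derivatives in (15) onto $\zeta$ and use $\|v\|_\infty\to0$. This shows that $\int R\cdot D\Phi(g_0)\zeta\to0$. The embedding of $H^k$ in $C(\mathbb T)$ is compact, so $\|R\|_\infty\to0$.

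Let $\tilde g$ be another minimizer, and put $\tilde v=\tilde g-g$ and $\tilde w=\Phi(\tilde g)-\Phi(g)$. Both minimizers converge uniformly to $g_0$. By (15),

$$\begin{aligned}0=l_\lambda(\tilde g)-l_\lambda(g)&=N(\tilde v,\tilde w)+2\int P\cdot\{\tilde w-D\Phi(g)\tilde v\}\\&=N(\tilde v,\tilde w)-Q(\tilde v)+o(\lambda_1)\|\tilde v\|^2.\end{aligned}$$

Also $\|\tilde w-D\Phi(g_0)\tilde v\|=o(1)\|\tilde v\|$. Lemma 6 forces $\tilde v=0$ for large $n$.

(b) Fix $\rho$ with $1/\Lambda<\rho<\liminf\rho_\lambda$. Let $t_0$ attain the maximum in (6), and let $\xi$ attain the minimum that defines $W(t_0)$. For a smooth nonzero $\chi$ supported close enough to $t_0$,

$$I:=\int\chi^2\Big\{S_1\Gamma(g_0)-\rho^{-1}\big(\kappa|\tau|^2\xi^{-2k}+\xi^{2m_2}\big)\Big\}>0.$$

For small $\varepsilon$, solve

$$\int_{\mathbb T}\Phi\big(p_1(t),\,p_2(t)+\varepsilon\chi(t)\cos\phi\big)\,d\phi=f_0(t)$$

for $p(t)$ near $g_0(t)$. The left side is $\Phi(p)+\frac14\varepsilon^2\chi^2\partial_{22}\Phi(p)+O(\varepsilon^4)$. By the implicit function theorem, $p$ is smooth in $(t,\varepsilon)$, and

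$$p=g_0-\tfrac14\varepsilon^2\chi^2D\Phi(g_0)^{-1}\partial_{22}\Phi(g_0)+O(\varepsilon^3)$$

in every $C^r(\mathbb T)$. Hence

$$J_1(p_1)=J_1(g_{10})-\tfrac12\varepsilon^2\int\chi^2S_1\Gamma(g_0)+O(\varepsilon^3).$$

Apply Lemma 4 with $a=p_1$ and $b=p_2+\varepsilon\chi\cos\phi$. Uniformly in $(t,\phi)$ we have $\Phi(a,b)-f_0=\varepsilon\chi\tau\cos\phi+O(\varepsilon^2)$. By Parseval's identity, the sum in (8) equals

$$\tfrac12\varepsilon^2\int\chi^2\big(\kappa|\tau|^2\xi^{-2k}+\xi^{2m_2}\big)+O(\varepsilon^3).$$

For small $\varepsilon$ the resulting $g$ lies in $\mathcal G_\delta$. Since $h_2^{2k}\le\lambda_1/\rho$ for large $n$,

$$\limsup\lambda_1^{-1}\min_{\mathcal G_\delta}l_\lambda\le J_1(g_{10})-\tfrac12\varepsilon^2I+O(\varepsilon^3).$$

Fix $\varepsilon$ so small that the right side is at most $J_1(g_{10})-2c_0$ for some $c_0>0$.

By Lemma 3, the first component of any nearly minimizing sequence $g$ eventually lies in

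$$\{a:\ a(\mathbb T)\subset B_1,\ J_1(a)\le J_1(g_{10})-c_0\}.$$

This set is compact in $L^2$ and omits $g_{10}$. This proves the bound for $g_1$.

For $g_2$, pass to any subsequence along which $g_1\to a$ uniformly. By Lemma 3, $\Phi(a,g_2)-\Phi(a,g_{20})$ converges weakly to $f_0-\Phi(a,g_{20})$. Therefore

$$C\liminf\|g_2-g_{20}\|\ge\|f_0-\Phi(a,g_{20})\|\ge c\|a-g_{10}\|,$$

and the bound for $g_2$ follows from that for $g_1$. ∎

The constant $1/\Lambda$ is thus exact for minimization near the truth. For global minimization with $\Lambda>0$, the theorem gives consistency for small $\rho_\lambda$ and inconsistency above $1/\Lambda$. This fixes the exponent in (4), but we do not determine the global constant.

Linearization does not detect the transition. The linear approximation of Ke and Wang (2004) is the unconstrained minimizer of $l_\lambda$ after $w$ is replaced by $D\Phi(g_0)v$. By the first line of (11), it has $N\le C\lambda_1^2$. Since $\|v\|_{-k}\le C\|w\|_K$, splitting at frequency $1/h$ gives $\|v\|^2\le Ch^{-2k}N$. By (14), this approximation converges uniformly to a smooth truth whenever $\rho_\lambda$ is bounded, on either side of $1/\Lambda$.

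We next consider consistency for every truth, with no smoothness beyond A.2.

**Theorem 2** *Fix $\delta\in(0,\infty]$, and let $\hat g$ be an estimate on $\mathcal G_\delta$.*

*(a) If $\rho_\lambda\to0$, then $\|\hat g-g_0\|\to0$ for every truth.*

*(b) If $\Gamma\equiv0$ on $B$, then $\|\hat g_1-g_{10}\|\to0$ for every truth, with no condition on $\rho_\lambda$.*

*(c) If $\Gamma\not\equiv0$ on $B$ and $\rho_\lambda\not\to0$, there is a trigonometric polynomial truth for which neither $\hat g_1$ nor $\hat g_2$ is $L^2$-consistent.*

[Proof] (a) By (5), $\lambda_1=o(h^{2k})$. A nearly minimizing sequence has $N\le2l_\lambda(g)+C\lambda_1=o(h^{2k})$, so Lemma 2 applies.

(b) By (a) and a subsequence argument, we may assume that $\liminf\rho_\lambda>0$. Each curve $\Phi(\{\alpha\}\times B_2)$ is a segment and so equals $\mathcal C(\alpha)$. Since $\Phi$ is one-to-one, $\mathcal R=\{g_{10}\}$. Lemma 3 gives the result.

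(c) Pass to a subsequence with $\rho_\lambda\ge\rho>0$. Choose an interior point $p$ of $B$ with $\Gamma(p)\ne0$, and let $g_0(t)=(p_1+\varepsilon\cos qt,\ p_2)$. Fix $\varepsilon$ so small that the range of $g_0$ is interior to $B$ and $\Gamma$ does not vanish on it. Then $S_1=\varepsilon q^{2m_1}\cos qt$, so $\Lambda\ge cq^{2m_1}$ with $c$ independent of $q$. For a large integer $q$ we have $\rho\Lambda>1$, and Theorem 1(b) applies. ∎

Part (b) makes no claim about $\hat g_2$.

The ordering $\lambda_2\le\lambda_1$ can be removed by passing to subsequences and exchanging labels. Thus, if neither family of coordinate curves of $\Phi$ is entirely straight, PLS is consistent for every truth if and only if

$$\lambda_1=o\big(\lambda_2^{\,k/(m_2+k)}\big)\quad\text{and}\quad\lambda_2=o\big(\lambda_1^{\,k/(m_1+k)}\big).$$

The last theorem describes the estimate far outside this region.

**Theorem 3** *Suppose that $g_0\in H^s\times H^s$ and $\rho_\lambda\to\infty$, and let $\hat g$ be an estimate on $\mathcal G$. Then the uniform distance from $\hat g_1$ to $\mathcal R$ tends to zero. Moreover,*

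$$J_1(\hat g_1)\le J_1(a)+o(1)$$

*for every smooth $a:\mathbb T\to B_1$ such that $f_0(t)$ is interior to $\mathcal C(a(t))$ for all $t$.*

[Proof] The first claim follows from Lemma 3. For the second, we construct a profile for Lemma 4. Let $\omega$ be a smooth map of $\mathbb T$ onto $B_2$, and consider the probability densities on $\mathbb T$

$$p_{\alpha,\theta}(\psi)\propto\exp\{\theta\cdot\Phi(\alpha,\omega(\psi))\},\qquad\theta\in\mathbb R^2.$$

For a minimal exponential family with natural parameter space $\mathbb R^2$, the mean map is a homeomorphism onto the interior of the convex hull of the support (Brown, 1986, Theorem 3.6). Its Jacobian is a nonsingular covariance matrix. Here the hull is $\mathcal C(\alpha)$, and the family is minimal whenever that set has an interior point.

So there is a unique $\theta(t)$ for which $\Phi(a(t),\omega(\psi))$ has mean $f_0(t)$. By the implicit function theorem, $\theta(t)$ is a smooth function of $(a(t),f_0(t))$. By Moser's inequality, $\theta\in H^s$.

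Let $\psi_{\alpha,\theta}$ be the inverse of the circle diffeomorphism that fixes $0$ and has derivative $p_{\alpha,\theta}$. It is smooth in all its arguments, and it carries the uniform law to the law with density $p_{\alpha,\theta}$. Hence

$$b(t,\phi)=\omega\big(\psi_{a(t),\theta(t)}(\phi)\big)$$

satisfies the hypotheses of Lemma 4. It follows that

$$\min_{\mathcal G}l_\lambda\le\lambda_1J_1(a)+O(h_2^{2k})=\lambda_1\{J_1(a)+o(1)\}.$$

Now apply (7) and Lemma 3. ∎

We close with the speed and direction model. Take $m_1=m_2=1$ and

$$\Phi(a,b)=a(\cos b,\sin b),\qquad Ku(t)=\int_0^\infty e^{-r}u(t-r)\,dr.$$

Let $B=[a_-,a_+]\times[-b_+,b_+]$, where $0<a_-<a_+$ and $\pi/2\le b_+<\pi$. Then $k=1$, $\kappa=1/2$ and $\rho_\lambda=\lambda_1/\sqrt{\lambda_2}$.

**Corollary** *The following statements hold in this model.*

*(a) Let $g_{10}$ be smooth and nonconstant, let $g_{20}=0$, and suppose that*

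$$\frac{\lambda_1\max g_{10}''}{\sqrt{2\lambda_2}}\to r.$$

*If $r<1$, then $l_\lambda$ eventually has exactly one minimizer on some fixed $\mathcal G_\delta$. If $r>1$, then for every $\delta\in(0,\infty]$ it eventually has at least two.*

*(b) If $\lambda_1/\sqrt{\lambda_2}\to\infty$, then for every truth the estimates on $\mathcal G$ satisfy*

$$\max\hat g_1-\min\hat g_1\to0,\qquad\min\hat g_1\ge\max g_{10}-o(1).$$

[Proof] (a) Here $\Gamma(a,b)=-a$, $W=\sqrt2\,g_{10}$ and $S_1=-g_{10}''$. Hence $\Lambda=\max g_{10}''/\sqrt2$ and $\rho_\lambda\Lambda\to r$. The case $r<1$ is Theorem 1(a). If $r>1$, Theorem 1(b) shows that minimizers eventually have $g_2\ne0$. The reflection $g_2\mapsto-g_2$ preserves both $l_\lambda$ and $\mathcal G_\delta$, and so gives a second minimizer.

(b) Here $s=1$, so Theorem 3 covers every truth. The convex hull is

$$\mathcal C(\alpha)=\{f\in\mathbb R^2:|f|\le\alpha,\ f_1\ge\alpha\cos b_+\}.$$

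Since $\cos b_+\le0$, each $f_0(t)$ is interior to $\mathcal C(a_+)$. Taking $a\equiv a_+$ gives $J_1(\hat g_1)\to0$, which proves the first claim. Every member of $\mathcal R$ is at least $g_{10}$ pointwise, which gives the second. ∎

Part (b) applies to natural choices of the parameters. In the linear one-function problem with this $K$ and penalty, the integrated variance has order $n^{-1}\lambda^{-3/4}$. The squared bias has order $\lambda^2$ for a smooth nonconstant function, and worst-case order $\lambda^{1/2}$ over an $H^1$ ball. Balancing bias and variance separately for a smooth speed and an $H^1$ direction gives

$$\lambda_1=n^{-4/11},\qquad\lambda_2=n^{-4/5}.$$

These values satisfy A.3, but $\rho_\lambda=n^{2/55}\to\infty$, so the estimated speed flattens to a constant. By Theorem 2(a), using either value for both functions gives a consistent estimate.
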